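\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\GTS}{\mathcal{S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}

\title{Gaussian-Tailed Student Noise for Second-Order Optimal Concentrated Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian noise of variance $V$, added to a $k$-dimensional query of Euclidean sensitivity $\Delta$, gives zero-concentrated differential privacy (zCDP) with parameter $s/2$, where $s=\Delta^2/V$. Sadeghi and Korki constructed sub-Gaussian noise of the same variance whose R\'enyi divergence is smaller at all sufficiently large orders. We remove the restriction on the order. For every $k$, $\Delta$ and $\sigma^2>V$, we give explicit $\sigma^2$-sub-Gaussian noise of variance at most $V$ whose zCDP parameter is strictly below $s/2$. We then determine asymptotically how much any mechanism can gain. The optimal parameter is $s/2-s^3/(64(k+2))+o(s^3)$ as $s\to0$, and $s/2-G(s)/k+o(1/k)$ as $k\to\infty$, for an explicit function $G$ with a phase transition at $s=60$. The proposed noise attains both expansions. Finally, the optimal parameter is asymptotic to $\frac{k+2}{2}\log(1+\frac{s}{k+2})$ whenever $k$ or $s$ tends to infinity.
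\end{abstract}

\begin{IEEEkeywords}
Concentrated differential privacy, Gaussian mechanism, R\'enyi divergence, Student distribution, optimal noise.
\end{IEEEkeywords}

\section{Introduction}

Differential privacy (DP) \cite{DMNS} limits what a released statistic reveals about any one record. When many statistics are released, the total loss is often tracked by zero-concentrated differential privacy (zCDP) \cite{BS16}, which requires the R\'enyi divergence between neighboring outputs to be at most $\rho\al$ at every order $\al>1$. The Gaussian mechanism meets all these constraints with equality, and it is the default choice in this framework.

Sadeghi and Korki \cite{SK} asked whether other noise with a sub-Gaussian tail can do better at the same variance $V$. Their offset-symmetric Gaussian tails (OSGT) mechanism has a tail parameter $\sigma^2>V$. For queries of dimension $k$ and Euclidean sensitivity $\Delta$, they proved \cite[Thm.~2]{SK} that
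\begin{equation}\label{eq:SK}
D_\al\le\frac{\al\Delta^2}{2\sigma^2}+\frac{k}{\al-1}\log\frac{1-Q(m/\sigma)}{Q(m/\sigma)},
\end{equation}
where $m>0$ is the offset and $Q$ is the standard normal tail function. This is below the Gaussian value $\al\Delta^2/(2V)$ once $\al$ is large. It does not give a smaller zCDP parameter, since that parameter must also cover the small orders. In fact, at each fixed order the OSGT mechanism is worse than the Gaussian once $k$ is large (Remark~\ref{rem:osgt}). This leaves the following question.

\emph{Can sub-Gaussian noise beat the Gaussian mechanism at all R\'enyi orders at once, in every dimension and at every variance? If so, by how much?}

We show that it can, by means of the following distribution, and we determine the largest possible gain asymptotically.

\begin{definition}[Gaussian-Tailed Student Distribution]\label{def:gts}
Let $k\ge1$, $\nu>2$ and $0<V<\sigma^2\le\infty$. Put $p=(k+\nu)/2$ and $a^2=(\nu-2)V$. The Gaussian-tailed Student (GTS) distribution $\GTS(\nu,V,\sigma^2)$ on $\R^k$ has density proportional to $\exp(-U(\norm y^2))$, where
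\begin{equation}\label{eq:U}
U(x)=\int_0^x\max\left\{\frac{p}{a^2+r},\frac1{2\sigma^2}\right\}dr .
\end{equation}
\end{definition}

The density is a multiple of $(a^2+\norm y^2)^{-p}$ for $\norm y^2\le x_0\doteq2p\sigma^2-a^2$, and a multiple of $e^{-\norm y^2/(2\sigma^2)}$ outside this ball. For $\sigma=\infty$ it is the multivariate Student density with $\nu$ degrees of freedom and covariance $VI_k$.

\subsection{Related Work}

Several alternatives to Gaussian noise have appeared since \cite{SK}, mostly for $(\varepsilon,\delta)$-DP. They include flipped Huber noise \cite{MK}, the $\ell_2$ mechanism \cite{JKY}, spherical generalized gamma noise \cite{WBP} and scalar Gaussian mixtures \cite{LSW}. The zCDP bound proved for the mixtures is that of a single component. Bun and Steinke \cite{BS19} used scalar Student noise for pure DP with smooth sensitivity.

The closest optimization problem is that of Alghamdi et al.\ \cite{cactus,multi}, who minimize the worst-case Kullback--Leibler (KL) divergence at a given variance. Their numerically computed cactus mechanisms beat the Gaussian in KL divergence, although the Gaussian is optimal to first order as the sensitivity vanishes \cite{schr}. Gilani et al.\ \cite{Gilani} numerically optimize the noise at one tuned R\'enyi order. Harrison and Manurangsi \cite{HM} proved that the zCDP parameter of the Laplace mechanism equals its KL divergence, and our Theorem~\ref{thm:student} is an identity of the same kind. Pure DP mechanisms such as the Laplace and staircase \cite{GV} mechanisms already beat the Gaussian in zCDP when $\Delta^2/V$ is large, but they are not sub-Gaussian and they lose when $\Delta^2/V$ is small.

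On the converse side, Nikolov and Tang \cite{NT} showed that Gaussian noise is nearly optimal for unbiased mean estimation. Dong, Su and Zhang \cite{DSZ} explained its high-dimensional optimality within a class of noises through the Cram\'er--Rao inequality. Wei, Bienstock and Polychroniadou \cite{WBP} proved that, for $(\varepsilon,\delta)$-DP with small $\delta$, it is optimal among additive noises in the limit $k\to\infty$, without a rate. We are not aware of earlier work that gives a strict zCDP improvement for all $k$, $\Delta$ and $V$, or that identifies the optimal correction to the Gaussian value.

\subsection{Main Contributions}

Throughout, $s=\Delta^2/V$. Our results are the following.
\begin{itemize}
\item For an explicit range of $\nu$, the zCDP parameter of multivariate Student noise equals its KL divergence, which we bound in closed form (Theorem~\ref{thm:student}).
\item For every $k$, $\Delta$ and $\sigma^2>V$, the GTS mechanism with large $\nu$ has zCDP parameter strictly below $s/2$. It also keeps the slope $\Delta^2/(2\sigma^2)$ of \eqref{eq:SK} at large orders. The condition $\sigma^2>V$ is necessary (Theorem~\ref{thm:gts}).
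\item We find the largest possible gain over the Gaussian, with its exact leading constant, as $s\to0$ in each dimension and as $k\to\infty$ for each $s$. The GTS mechanism attains it in both limits. We also find the optimal parameter to first order whenever $\max\{k,s\}\to\infty$. The lower bounds cover non-additive mechanisms and assume nothing about tails (Theorem~\ref{thm:opt}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:prop} gives the basic properties of the GTS distribution, Section~\ref{sec:priv} contains the privacy results, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean norm, $e_1$ for the first basis vector, $x_+=\max\{x,0\}$, and $\Theta$ for a uniform point on the unit sphere of $\R^k$. For $\al>1$, the R\'enyi divergence is $D_\al(P\|P')=\frac1{\al-1}\log\E_{P'}(dP/dP')^\al$, and $D_1$ is the KL divergence. Random vectors stand for their laws, and $\la=\al-1$.

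The divergence $D_\al$ is nondecreasing in $\al$, additive over products, jointly quasi-convex and jointly lower semicontinuous under weak convergence, and it satisfies the data processing inequality \cite{EH}. We also use the Donsker--Varadhan inequality: for $P$-integrable $\phi$,
\begin{equation}\label{eq:DV}
D_1(P\|P')\ge\E_P\phi-\log\E_{P'}e^\phi\ge\E_P\phi+1-\E_{P'}e^\phi .
\end{equation}

\begin{definition}[zCDP \cite{BS16}]
A mechanism $M$ is $\rho$-zCDP if $D_\al(M(x)\|M(x'))\le\rho\al$ for all neighboring datasets $x,x'$ and all $\al>1$.
\end{definition}

A query $q$ with values in $\R^k$ has sensitivity $\Delta$ if $\norm{q(x)-q(x')}\le\Delta$ for all neighbors. For a noise vector $Y$, put
\[
\rho(Y)=\sup_{\norm t\le\Delta}\ \sup_{\al>1}\frac{D_\al(Y+t\|Y)}{\al}.
\]
This is the least $\rho$ for which $q(x)+Y$ is $\rho$-zCDP for all such queries. We call $Y$ \emph{$\sigma^2$-sub-Gaussian} if $\E e^{\langle u,Y\rangle}\le e^{\sigma^2\norm u^2/2}$ for all $u\in\R^k$.

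\begin{definition}[Optimal zCDP Parameter]\label{def:opt}
Let $\rho_k^*(s)$ be the infimum of those $\rho$ for which some Markov kernel $(P_q)_{q\in\R^k}$ on $\R^k$ satisfies
\[
\int\norm{y-q}^2dP_q(y)\le kV,\qquad D_\al(P_q\|P_{q'})\le\rho\al
\]
for all $q,q'$ with $\norm{q-q'}\le\Delta$ and all $\al>1$. By scaling, it depends only on $k$ and $s$.
\end{definition}

\textbf{The Gaussian mechanism \cite{BS16}:} For $Y\leftarrow\N(0,VI_k)$ we have $D_\al(Y+t\|Y)=\al\norm t^2/(2V)$. Hence $\rho(Y)=s/2$.

\textbf{The OSGT mechanism \cite{SK}:} The noise has independent coordinates with density proportional to $e^{-\psi(y)}$, where $\psi(y)=(|y|+m)^2/(2\sigma^2)$. Their variance $V$ is less than $\sigma^2$.

\begin{remark}\label{rem:osgt}
A standard Fisher information argument (cf.\ \cite{DSZ}) shows why we must leave the OSGT family. For scalar OSGT noise, let $L=\psi(Y+t)-\psi(Y)$ and $I=\E\psi'(Y)^2$. Since $\E e^{-L}=1$, dominated convergence gives
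\[
\E e^{\la L}-1=\E[e^{\la L}-1+\la(e^{-L}-1)]=\la\al It^2/2+o(t^2).
\]
By additivity, the divergence at the shift $\Delta k^{-1/2}(1,\dots,1)$ tends to $\al I\Delta^2/2$ as $k\to\infty$. Now $\E[Y\psi'(Y)]=1$ and $\psi'$ is not linear, so $I>1/V$ by Cauchy--Schwarz. The limit therefore exceeds the Gaussian value.
\end{remark}

\section{Properties of the GTS Distribution}\label{sec:prop}

\subsection{Variance and Tail Behavior}

Student noise can be written as $aZ/\sqrt{\chi^2_\nu}$, where $Z\leftarrow\N(0,I_k)$ and $\chi_\nu^2$ is an independent chi-squared variable. GTS noise can be obtained from it by rejection sampling.

\begin{proposition}\label{prop:tail}
A vector $Y\leftarrow\GTS(\nu,V,\sigma^2)$ has mean zero and covariance $V'I_k$ with $V'\le V$. If $\sigma<\infty$, it is $\sigma^2$-sub-Gaussian.
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:U}, the ratios of the GTS density to the Student density and to the $\N(0,\sigma^2I_k)$ density are nonincreasing in $\norm y$. So $\norm Y$ is stochastically smaller than the norm under either law. All three laws are spherically symmetric, and both $r^2$ and $\E e^{r\langle u,\Theta\rangle}=\E\cosh(r\langle u,\Theta\rangle)$ are nondecreasing in $r\ge0$.
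\end{IEEEproof}

Since $V'\le V$, beating the Gaussian of variance $V$ also means beating the Gaussian of the actual variance $V'$.

\subsection{Kullback--Leibler Divergence}

Define
\begin{equation}\label{eq:rhobar}
\bar\rho=\frac N2\log\left(1+\frac{Js}{N}\right),\qquad N=k+\nu+6,\qquad J=1+\frac{2(k+2)}{(\nu-2)(k+\nu+2)}.
\end{equation}

\begin{proposition}\label{prop:KL}
Let $Y\leftarrow\GTS(\nu,V,\infty)$ and $z=\norm t^2/a^2$. Then
\begin{equation}\label{eq:KL}
D_1(Y+t\|Y)=p\int_0^1\frac{(1-x)^{p-1}}{x}\left[1-\bigl(1+zx(1-x)\bigr)^{-\nu/2}\right]dx .
\end{equation}
This is increasing in $\norm t$, and it is at most $\bar\rho$ for $\norm t\le\Delta$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:KL}.
\end{IEEEproof}

For $\nu\ge5$ we have $J\le5/3$, and
\begin{equation}\label{eq:expand}
\bar\rho=\frac s2+\frac{(k+2)s}{(\nu-2)(k+\nu+2)}-\frac{J^2s^2}{4N}+O\left(\frac{s^3}{N^2}\right).
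\end{equation}
The second term is the cost of excess Fisher information. For fixed $k$ and $s$ it has order $\nu^{-2}$, while the gain in the third term has order $\nu^{-1}$. Thus Student noise with large $\nu$ beats the Gaussian in KL divergence. The difficulty is to carry this over to all orders.

\section{Proposed GTS Mechanism and Its Privacy Performance}\label{sec:priv}

\begin{definition}
The GTS mechanism for a query $q$ is $M(x)=q(x)+Y$ with $Y\leftarrow\GTS(\nu,V,\sigma^2)$.
\end{definition}

\subsection{Zero-Concentrated Differential Privacy Performance}

\begin{theorem}\label{thm:student}
Let $k\ge1$ and $Y\leftarrow\GTS(\nu,V,\infty)$. Suppose that
\begin{equation}\label{eq:cond}
\nu\ge5\qquad\text{and}\qquad\frac{3s}{2s+8(\nu-2)}+\frac{[(\nu-k)(\nu-k-2)]_+}{4(\nu-1)(\nu-3)}<1 .
\end{equation}
Then $D_\al(Y+t\|Y)\le\al D_1(Y+t\|Y)$ for all $\al>1$ and $\norm t\le\Delta$. Hence $\rho(Y)$ equals \eqref{eq:KL} at $z=s/(\nu-2)$, and $\rho(Y)\le\bar\rho$.
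\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:student}.
\end{IEEEproof}

The proof uses stereographic projection to reduce the problem to one dimension. There the relevant tail function solves a hypergeometric equation. We deduce that its hazard rate is monotone, and this controls all orders together.

Condition \eqref{eq:cond} holds whenever $\nu\ge\max\{5,k\}$ and $\nu>2+s/4$. Table~\ref{tab} gives some values.

\begin{table}[ht]
\centering
\caption{zCDP parameters of Gaussian and Student noise of equal variance. The last column is \eqref{eq:rhobar}, rounded up.}\label{tab}
\begin{tabular}{ccc|cc}
$k$&$s$&$\nu$&Gaussian&Student\\\hline
1&1&28&0.5&0.4967\\
1&10&8&5&4.10\\
8&10&18&5&4.53\\
100&100&50&50&39.5
\end{tabular}
\end{table}

Attaching a Gaussian tail has an exponentially small cost.

\begin{theorem}\label{thm:gts}
Let $k\ge1$, $\Delta>0$, $0<V<\sigma^2<\infty$ and $s_0\ge s$. There are $c,\nu_0>0$, depending only on $\sigma^2/V$ and $s_0$, such that $Y\leftarrow\GTS(\nu,V,\sigma^2)$ satisfies
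\begin{equation}\label{eq:temper}
\rho(Y)\le\bar\rho+e^{-c\nu}
\end{equation}
whenever $\nu\ge\nu_0$ and \eqref{eq:cond} holds. For each sufficiently large $\nu$ there are constants $\rho<\Delta^2/(2V)$ and $C<\infty$ such that the GTS mechanism satisfies
\begin{equation}\label{eq:main}
D_\al(M(x)\|M(x'))\le\min\left\{\rho\al,\ \frac{\al\Delta^2}{2\sigma^2}+\frac{C}{\al-1}\right\}
\end{equation}
for all neighbors $x,x'$ and all $\al>1$. In contrast, every $V$-sub-Gaussian noise $Y$ has $\rho(Y)\ge\Delta^2/(2V)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gts}.
\end{IEEEproof}

The first bound in \eqref{eq:main} is the improvement over \cite{SK}: it lies below the Gaussian line at every order. The second has the form of \eqref{eq:SK}. Its constant may be larger than the one in \eqref{eq:SK}, so we do not claim a smaller divergence than the OSGT mechanism at each individual order.

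\subsection{Optimality}

Define
\begin{equation}\label{eq:G}
G(s)=\max_{1\le v\le4}\left[\frac{s^2(v-1)}{4v}-\frac{s(v-1)^2}{v}\right]
=\begin{cases}s\bigl(\sqrt{1+s/4}-1\bigr)^2,&s\le60,\\[2pt] 3s(s-12)/16,&s\ge60.\end{cases}
\end{equation}
The maximum is attained at $v=\min\{\sqrt{1+s/4},4\}$.

\begin{theorem}\label{thm:opt}
The optimal zCDP parameter satisfies the following.
\begin{enumerate}
\item[(a)] For each fixed $k\ge1$, as $s\to0$,
\[
\rho_k^*(s)=\frac s2-\frac{s^3}{64(k+2)}+o(s^3).
\]
\item[(b)] For each fixed $s>0$, as $k\to\infty$,
\[
\rho_k^*(s)=\frac s2-\frac{G(s)}{k}+o\left(\frac1k\right).
\]
\item[(c)] As $\max\{k,s\}\to\infty$,
\[
\rho_k^*(s)=(1+o(1))\,\frac{k+2}{2}\log\left(1+\frac{s}{k+2}\right).
\]
\end{enumerate}
For any fixed ratio $\sigma^2/V>1$, GTS mechanisms attain the expansions in (a) and (b).
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:red}--\ref{app:c}.
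\end{IEEEproof}

Parts (a) and (b) show that the gain is necessarily small at high privacy, and at a fixed budget in high dimension. By (c), it is a constant fraction when $s$ is comparable to $k$: if $k\to\infty$ and $s/k\to\beta>0$, then $\rho_k^*(s)/(s/2)\to\beta^{-1}\log(1+\beta)$.

In \eqref{eq:G}, $v$ is the limiting variance of $\norm Y^2$ relative to its Gaussian value. The KL divergence is smallest at $v=\sqrt{1+s/4}$, but the constraints at orders $\al\asymp k^{1/4}$ force $v\le4$. This causes the phase transition.

\begin{remark}
Suppose that only $D_1\le\rho$ is required in Definition~\ref{def:opt}, as in \cite{cactus,multi}. Our lower bounds use higher orders only in Step~4 of Appendix~\ref{app:b}, and Proposition~\ref{prop:KL} does not need \eqref{eq:cond}. So Theorem~\ref{thm:opt}(a)--(c) also holds for that problem, with the first formula for $G$ valid for all $s$. The KL and zCDP optima thus agree to order $1/k$ exactly when $s\le60$.
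\end{remark}

\subsection{Conversion of Concentrated DP to Approximate DP}

By \cite{BS16}, $T$ adaptive uses of a $\rho$-zCDP mechanism satisfy $(\varepsilon,\delta)$-DP with $\varepsilon=T\rho+2\sqrt{T\rho\log(1/\delta)}$. Theorem~\ref{thm:gts} makes this bound strictly smaller than its Gaussian counterpart for all $T$ and $\delta$. Moreover, the worst-case privacy loss of $T$ Gaussian mechanisms has law $\N(Ts/2,Ts)$, so their exact $\varepsilon$ at a fixed $\delta\in(0,1)$ is $Ts/2+O(\sqrt T)$. For large $T$, the GTS mechanism therefore also improves on exact Gaussian accounting, in every dimension and at every variance.

\section{Conclusions}\label{sec:concl}

The Gaussian mechanism is never exactly optimal for zCDP under mean squared error. Any slack in the sub-Gaussian constant allows an improvement at all orders, and the GTS mechanism gives asymptotically the largest one at high privacy and in high dimension. We have not determined $\rho_k^*(s)$ exactly at finite $k$ and $s$. It also remains open to find the second-order term when $s$ grows with $k$.

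\appendices

\section{Proof of Proposition \ref{prop:KL}}\label{app:KL}

Let $A=a^2+\norm{y+t}^2$ and $B=a^2+\norm y^2$, so that $D_1=p\,\E\log(A/B)$ with $y=Y$. For $0<\gamma<p$ and $X\leftarrow\mathrm{Beta}(\gamma,p-\gamma)$, the Euler--Feynman integral reads
\[
A^{-\gamma}B^{\gamma-p}=\E\,(XA+(1-X)B)^{-p}.
\]
Here $XA+(1-X)B=a^2(1+zX(1-X))+\norm{y+Xt}^2$. The integral $\int(c+\norm y^2)^{-p}dy$ is proportional to $c^{-\nu/2}$, so integrating over $y$ gives
\[
\E(A/B)^{-\gamma}=\E\,(1+zX(1-X))^{-\nu/2}.
\]
Subtract both sides from $1$, divide by $\gamma$ and let $\gamma\to0$. Since $\log(A/B)$ is bounded and $\gamma\Gamma(\gamma)\Gamma(p-\gamma)/\Gamma(p)\to1$, we obtain \eqref{eq:KL}, which is increasing in $z$.

Take $z=s/(\nu-2)$ and $c=\nu z/2$, so that $pc/(p+1)=Js/2$. The function $\omega(x)=(1-e^{-x})/x=\int_0^1e^{-rx}dr$ is convex. From $(1+zw)^{-\nu/2}\ge e^{-cw}$ we get
\[
D_1\le\frac{Js}2\,\E\,\omega(cW),\qquad W=X(1-X),\quad X\leftarrow\mathrm{Beta}(1,p+1).
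\]
For $0\le x<1/2$ we have $\Prob[W>x(1-x)]=(1-x)^{p+1}-x^{p+1}$. With $r=x/(1-x)$, the hazard rate of $W$ at $x(1-x)$ is
\[
\frac{(p+1)(1+r^p)}{(1-2x)(1-x)(1-r^{p+1})},
\]
which is increasing. The survival function of $W$ is thus log-concave. It crosses the survival function of the exponential law with the same mean $\bar w=\frac{p+1}{(p+2)(p+3)}$ once, from above. Hence $W$ is smaller in the convex order, and
\[
\E\,\omega(cW)\le\int_0^1\frac{dr}{1+rc\bar w}=\frac{\log(1+c\bar w)}{c\bar w}.
\]
Finally, $c\bar w=\frac{Js}{2}\frac{(p+1)^2}{p(p+2)(p+3)}\ge Js/N$, and $x^{-1}\log(1+x)$ is decreasing. This gives $D_1\le\bar\rho$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:student}}\label{app:student}

We may assume that $t$ is a positive multiple of $e_1$, and compare $Y+t/2$ with $Y-t/2$. Put
\[
b^2=a^2+\frac{\norm t^2}4,\quad\kappa=\frac{\norm t}{2b},\quad\theta=\frac{3\kappa^2}2,\quad\epsilon=1-\theta,\quad n=p-k=\frac{\nu-k}2 .
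\]
Since $\kappa^2\le s/(s+4(\nu-2))$, condition \eqref{eq:cond} gives
\begin{equation}\label{eq:eps}
\epsilon>\frac{[n(n-1)]_+}{(\nu-1)(\nu-3)} .
\end{equation}

\emph{Step 1: reduction to one dimension.}
Let $\xi=2by_1/(b^2+\norm y^2)$. Then
\[
a^2+\norm{y\mp t/2}^2=(b^2+\norm y^2)(1\mp\kappa\xi).
\]
The stereographic map $y\mapsto(2by,\,b^2-\norm y^2)/(b^2+\norm y^2)$ into the unit sphere of $\R^{k+1}$ has first coordinate $\xi$ and Jacobian $(2b/(b^2+\norm y^2))^k$. Its last coordinate $\xi_0$ satisfies $1+\xi_0=2b^2/(b^2+\norm y^2)$. So it carries $(b^2+\norm y^2)^{-p}dy$ to a multiple of $(1+\xi_0)^n$ times surface measure. With $u=\xi^2$ and $v=1-u$, the density of $\xi$ under this measure is proportional to
\[
g(u)=v^{k/2-1}\,\E(1+\sqrt v\,\Theta_1)^n=v^{k/2-1}\,{}_2F_1\left(-\tfrac n2,\tfrac{1-n}2;\tfrac k2;v\right),\qquad0<u<1.
\]
The second equality follows from the binomial series and $\E\Theta_1^{2j}=(1/2)_j/(k/2)_j$.

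Substitute $\kappa\xi=\tanh x$, so that $1\mp\kappa\xi=e^{\mp x}/\cosh x$ and $|x|\le x_*\doteq\operatorname{artanh}\kappa$. We obtain
\begin{equation}\label{eq:Phi}
(\al-1)D_\al=\Phi((2\al-1)p)-\Phi(p),\qquad\Phi(\mu)=\log\int_0^{x_*}\cosh(\mu x)h(x)\,dx,
\end{equation}
where $h(x)=(\cosh x)^{p-2}g(u)$ and $u=\kappa^{-2}\tanh^2x$.

\emph{Step 2: a monotone ratio.}
Termwise integration gives
\[
F(u)\doteq\int_u^1g=\tfrac2k\,v^{k/2}\,{}_2F_1\left(-\tfrac n2,\tfrac{1-n}2;\tfrac k2+1;v\right).
\]
This is the solution with exponent $k/2$ at $v=0$ of the hypergeometric equation with parameters $(-\frac p2,\frac{1-p}2;1-\frac k2)$. In the variable $u$, that equation is
\[
uvF''=(Cv-Bu)F'+AF,\qquad A=\frac{p(p-1)}4,\quad B=\frac k2-1,\quad C=\frac{\nu-1}2 .
\]
We claim that the positive function $\eta(u)=F(u)/((1-\theta u)g(u))$ is nonincreasing on $(0,1)$.

The ratio $R=F/g=-F/F'$ satisfies $uvR'=AR^2-(Cv-Bu)R-uv$. Substituting $R=(v+\epsilon u)\eta$ yields
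\begin{equation}\label{eq:ric}
uv(v+\epsilon u)\eta'=q_0(\eta)v^2+q_1(\eta)uv+q_2(\eta)u^2,
\end{equation}
where
\[
q_0=A\eta^2-C\eta,\qquad q_1=2A\epsilon\eta^2+(\theta+B-C\epsilon)\eta-1,\qquad q_2=A\epsilon^2\eta^2+B\epsilon\eta .
\]
For $\eta>0$, each $q_i$ has the sign of $\eta-\eta_i$, where $\eta_0=C/A$, $\eta_1$ is the positive root of $q_1$, and $\eta_2=(-B)_+/(A\epsilon)$.

These thresholds satisfy $\eta_0\ge\eta_1\ge\eta_2$. Indeed, $A-Ck/2=n(n-1)/4$, so by \eqref{eq:eps},
\[
\frac{q_1(\eta_0)}{\eta_0}=(C-1)\epsilon-\frac{n(n-1)}{4C}>0 .
\]
For $k\ge2$ we have $\eta_2=0$. For $k=1$, \eqref{eq:eps} says that $\epsilon>1/4$, and $p\ge3$. Hence $q_1(\eta_2)/\eta_2=(3-\epsilon p(p+1))/2<0$.

Fix a level $\eta>0$ and suppose that $q_0+q_1r+q_2r^2>0$ for some $r>0$. Let $q_i$ be the first positive coefficient. All later coefficients are then positive, so the polynomial divided by $r^i$ is nondecreasing in $r$. The polynomial therefore stays positive for all larger $r$.

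Now suppose that $\eta'(u_1)>0$. As $u\to1$ we have $R\sim2v/k$, so $\eta(u)\to0$. There is thus a first $u_2>u_1$ with $\eta(u_2)=\eta(u_1)$, and $\eta'(u_2)\le0$. But \eqref{eq:ric} and the preceding paragraph, with $r=u/v$, give $\eta'(u_2)>0$. This contradiction proves the claim.

\emph{Step 3: a monotone Stein kernel.}
Let $w=x^2$ and $\bar F(w)=F(u)$, extended by zero for $w\ge x_*^2$. Since $du/dw=\sinh x/(\kappa^2x\cosh^3x)$, the hazard rate of $\bar F$ is
\[
H(w)=-\frac{\bar F'(w)}{\bar F(w)}=\frac1{\kappa^2}\cdot\frac{\sinh x}{x}\cdot\frac{(1-\kappa^2u)^{3/2}}{1-\theta u}\cdot\frac1{\eta(u)} .
\]
The third factor has logarithmic derivative $\frac\theta{1-\theta u}-\frac\theta{1-\kappa^2u}\ge0$ in $u$. So $H$ is nondecreasing. Consequently, the variable $T_w\ge0$ with $\Prob[T_w>r]=\bar F(w+r)/\bar F(w)$ is stochastically nonincreasing in $w$.

We have $h(x)=-\kappa^2W(w)\bar F'(w)$, where $W(w)=x(\cosh x)^{p+1}/\sinh x$. Let $c_j=(j-\frac12)^2\pi^2$ and $d_j=j^2\pi^2$. The product formulas for $\cosh$ and $\sinh$ give
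\[
(\log W)'(w)=\sum_{j\ge1}\left[\frac p{w+c_j}+\frac{d_j-c_j}{(w+c_j)(w+d_j)}\right],
\]
which is positive and decreasing. So $W(w+r)/W(w)$ increases in $r$ and decreases in $w$. It follows that
\[
\tau(x)\doteq\frac1{h(x)}\int_x^{x_*}x'h(x')\,dx'=\frac1{2H(w)}\,\E\frac{W(w+T_w)}{W(w)}
\]
is nonincreasing on $(0,x_*)$.

\emph{Step 4: all orders.}
By Fubini's theorem,
\[
\frac{\Phi'(\mu)}\mu=\frac{\int_0^{x_*}\tau(x)\cosh(\mu x)h(x)\,dx}{\int_0^{x_*}\cosh(\mu x)h(x)\,dx}.
\]
For $\mu'>\mu>0$, the ratio $\cosh(\mu'x)/\cosh(\mu x)$ increases in $x\ge0$. Since $\tau$ is nonincreasing, so is $\Phi'(\mu)/\mu$. By \eqref{eq:Phi}, $D_1=2p\Phi'(p)$ and
\[
(\al-1)D_\al\le\frac{\Phi'(p)}p\int_p^{(2\al-1)p}\mu\,d\mu=\al(\al-1)D_1 .
\]
The remaining assertions follow from $D_\al\ge D_1$ and Proposition~\ref{prop:KL}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:gts}}\label{app:gts}

Scale so that $V=1$ and $\Delta^2=s$. Define $\gamma>1$ by $\gamma^4=\sigma^2$, and let $r^2=2p\gamma^3-a^2$. If $\nu_0$ is large in terms of $\gamma$ and $s_0$, then
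\begin{equation}\label{eq:large}
\sqrt{x_0}-r\ge\frac{x_0-r^2}{2\sqrt{x_0}}\ge\frac{\sqrt{2p}\,(\gamma^2-\gamma)}2\ge\Delta,
\qquad\bar\rho\ge\frac N2\log\left(1+\frac sN\right)\ge\frac s{2\gamma}.
\end{equation}
Let $Y_0$ be the corresponding Student noise, and put $\delta=\Prob[\norm{Y_0}>r]$. We have $a^2+\norm{Y_0}^2=a^2(\chi_k^2+\chi_\nu^2)/\chi_\nu^2$ with independent chi-squared variables. So $\norm{Y_0}>r$ requires $\chi_k^2+\chi_\nu^2>\gamma(k+\nu)$ or $\chi_\nu^2<\nu/\gamma$. Chernoff bounds give $\delta\le2e^{-c_1\nu}$ with $c_1=c_1(\gamma)>0$. By the proof of Proposition~\ref{prop:tail}, also $\Prob[\norm Y>r]\le\delta$.

For $\norm t\le\Delta$, let $L=U(\norm{Y+t}^2)-U(\norm Y^2)$, so that $e^{\la D_\al}=\E e^{\la L}$. On the ball of radius $\sqrt{x_0}$, the GTS density is the Student density times a constant that is at most $(1-\delta)^{-1}$. Hence \eqref{eq:large} and Theorem~\ref{thm:student} give
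\[
\E[e^{\la L};\norm Y\le r]\le(1-\delta)^{-1}e^{\la\al\bar\rho}.
\]
Since $U$ is concave and increasing, $L\le U'(\norm Y^2)(2\langle Y,t\rangle+s)$. For $\norm Y>r$, the coefficient $U'(\norm Y^2)$ is at most $1/(2\gamma^3)$. Given $\norm Y$, the variable $\langle Y,t\rangle$ is symmetric, so raising the coefficient raises the conditional exponential moment. H\"older's inequality with exponent $\gamma$ and Proposition~\ref{prop:tail} now give
\begin{align*}
\E[e^{\la L};\norm Y>r]&\le\E\bigl[e^{\la(\langle Y,t\rangle+s/2)/\gamma^3};\norm Y>r\bigr]\\
&\le\delta^{1-1/\gamma}\exp\left(\frac{\la s}{2\gamma^3}+\frac{\la^2s}{2\gamma}\right)\le\delta^{1-1/\gamma}e^{\la\al\bar\rho}.
\end{align*}
Thus $D_\al\le\al\bar\rho+\beta^2/\la$, where $\beta^2=\log((1-\delta)^{-1}+\delta^{1-1/\gamma})$. We use this directly for $\la\ge\beta$, and we use $D_\al\le D_{1+\beta}$ for $\la<\beta$. The result is $\rho(Y)\le\bar\rho+\beta(1+\bar\rho)$. Since $\bar\rho\le s_0$ and $\beta$ is exponentially small in $\nu$, this proves \eqref{eq:temper}.

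For fixed $k$ and $s$, condition \eqref{eq:cond} holds for all large $\nu$. Then \eqref{eq:expand} gives $\rho(Y)\le s/2-s^2/(4\nu)+O(\nu^{-2})$, which is eventually below $s/2$.

For $\norm y>\sqrt{x_0}+\Delta$, the GTS density at $y$ and at $y+t$ is the same multiple $C_1$ of the $\N(0,\sigma^2I_k)$ density. On the remaining ball, $L$ is at most a constant $C_2$. Hence
\[
\E e^{\la L}\le C_1e^{\la\al s/(2\sigma^2)}+e^{\la C_2}\le\bigl(C_1+e^{C_2^2\sigma^2/(2s)}\bigr)e^{\la\al s/(2\sigma^2)},
\]
which completes the proof of \eqref{eq:main}.

Finally, a $1$-sub-Gaussian vector $Y$ has mean zero. Taking $\norm t=\Delta$ and $\phi(y)=\langle t,y\rangle$ in \eqref{eq:DV} gives $\rho(Y)\ge D_1(Y+t\|Y)\ge s-s/2$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:opt}: Upper Bounds in (a) and (b), and a Reduction}\label{app:red}

For (a), take $\nu=8(k+2)/s$. Condition \eqref{eq:cond} holds for small $s$, and \eqref{eq:expand} and \eqref{eq:temper} give
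\[
\rho(Y)\le\frac s2+\frac{s^3}{64(k+2)}-\frac{s^3}{32(k+2)}+O(s^4).
\]
For (b), fix $v\in(1,4)$ and take $\nu=k/(v-1)$. The sum in \eqref{eq:cond} tends to $(2-v)^2/4<1$, and
\[
\rho(Y)\le\frac s2+\frac1k\left[\frac{s(v-1)^2}v-\frac{s^2(v-1)}{4v}\right]+O(k^{-2}).
\]
Now let $v$ approach the maximizer in \eqref{eq:G} sufficiently slowly as $k\to\infty$.

The lower bounds use the following lemma. Its averaging argument is the one used for the KL divergence in \cite{cactus,multi}.

\begin{lemma}\label{lem:red}
If a kernel satisfies the constraints of Definition~\ref{def:opt} with parameter $\rho<\infty$, then there is a spherically symmetric $Y$ without atoms such that $\E\norm Y^2=kV$ and $\rho(Y)\le\rho$.
\end{lemma}
\begin{IEEEproof}
Let $Y_q$ be the output at $q$ minus $q$. Then $D_\al(Y_{q+t}+t\|Y_q)\le\rho\al$ for $\norm t\le\Delta$. By quasi-convexity, the bound persists when $q$ is drawn uniformly from $[-n,n]^k$. The resulting laws of $Y_q$ have bounded second moments, so a subsequence converges weakly to some $Y$ with $\E\norm Y^2\le kV$. The laws of $Y_{q+t}$ differ from them by $o(1)$ in total variation, so they have the same limit. Lower semicontinuity gives $\rho(Y)\le\rho$.

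By quasi-convexity, this bound is preserved when we apply a uniformly random orthogonal matrix to $Y$. An atom at $y$ would force atoms at all $y+t$ with $\norm t\le\Delta$, which is impossible. Finally, multiplying $Y$ by a constant at least $1$ does not increase $\rho(Y)$, so we can arrange that $\E\norm Y^2=kV$.
\end{IEEEproof}

In Appendices~\ref{app:a} and~\ref{app:b} we take $V=1$, $\Delta=\sqrt s$ and $X=Y+\Delta e_1$, with $Y$ as in the lemma. We may assume that $\rho(Y)\le s/2$. Note that $\rho(Y)\ge D_1(X\|Y)$.

\section{Proof of Theorem \ref{thm:opt}(a): Lower Bound}\label{app:a}

Here $k$ is fixed and $s\to0$. All error terms are uniform in $Y$.

\emph{Step 1: a truncation radius.}
Let $B=s^{-1/100}$ and $\pi_j=\Prob[\norm Y>jB]$. Some $j\in\{1,\dots,301\}$ satisfies $\pi_j\le B\pi_{j+1}+s^3$, since otherwise $\pi_1>B^{300}s^3=1$. By averaging over the interval $(jB+\Delta,(j+1)B)$, we find $A$ in it with
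\begin{equation}\label{eq:shell}
\Prob\bigl[\,|\norm Y-A|\le\Delta\,\bigr]\le4\Delta\pi_j/B .
\end{equation}
Write $\E_Af=\E[f(Y);\norm Y\le A]$ and $\tau=\E[Y_1^2;\norm Y>A]$. Since $\tau\ge B^2\pi_{j+1}/k$, we have
\begin{equation}\label{eq:pi}
\pi_j\le k\tau/B+s^3 .
\end{equation}

\emph{Step 2: test functions.}
Let $g$ be a fixed polynomial of degree at most $5$ that is odd in $y_1$. Put
\[
\phi(y)=\Delta y_1-\Delta^2/2+\Delta^3g(y),\qquad\Psi(y)=\phi(y+\Delta e_1)+1-e^{\phi(y)} .
\]
Apply \eqref{eq:DV} to $\phi\cdot\mathbf 1\{\norm y\le A\}$. The events $\norm X\le A$ and $\norm Y\le A$ differ only on the shell in \eqref{eq:shell}, where $\phi(X)=O(\Delta B)$. Hence
\[
D_1(X\|Y)\ge\E_A\Psi-O(s\pi_j).
\]
Define the Hermite polynomials $H_i=H_i(y_1)$ by $e^{\Delta y_1-\Delta^2/2}=\sum_i\Delta^iH_i/i!$. Expand $\Psi$ in powers of $\Delta$ up to $\Delta^7$. On $\norm y\le A$, the Taylor remainder is $O(s^4B^{12})=o(s^3)$. The function $\Psi$ is invariant under $(y_1,\Delta)\mapsto(-y_1,-\Delta)$, so odd powers of $\Delta$ contribute nothing to $\E_A\Psi$. The coefficients of $s$, $s^2$ and $s^3$ are
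\[
\Psi_1=1-\frac{y_1^2}2,\qquad\Psi_2=\partial_1g-y_1g-\frac{H_4}{24},\qquad\Psi_3=\frac{\partial_1^3g-gH_3}6-\frac{H_6}{720}-\frac{g^2}2 .
\]
Since $\E Y_1^2=1$, we have $\E_A\Psi_1\ge\frac12+\frac\tau2-\pi_j$. With \eqref{eq:pi} we obtain, for small $s$,
\begin{equation}\label{eq:smalls}
0\ge D_1(X\|Y)-\frac s2\ge\frac{s\tau}4+s^2\E_A\Psi_2+s^3\E_A\Psi_3-o(s^3).
\end{equation}

\emph{Step 3: choice of $g$.}
Let $g_*(y)=-y_1(\norm y^2-k-2)/(8(k+2))$. On the sphere of radius $r$, both $\partial_1g_*-y_1g_*$ and $H_4/24$ have mean
\[
\frac{r^4-2(k+2)r^2+k(k+2)}{8k(k+2)} .
\]
So $\E_A\Psi_2=0$ for $g=g_*$.

First take $g=g_*\pm H_{i-1}$ with $i\in\{4,6\}$. Then $\E_A\Psi_2=\mp\E_AH_i$ and $\E_A\Psi_3=O(B^{10})$. Inequality \eqref{eq:smalls} for the two signs shows that $\tau$, $\E_AH_4$ and $\E_AH_6$ tend to zero. Also $\E_A1\to1$ and $\E_Ay_1^2=1-\tau\to1$. Thus the truncated moments of $Y_1$ up to order six tend to the Gaussian ones. By spherical symmetry, $\E_Af$ tends to the $\N(0,I_k)$ mean of $f$ for every polynomial $f$ of degree at most six.

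Now take $g=g_*$, for which $\Psi_3$ has degree six. Under $\N(0,I_k)$, both $H_6$ and $\partial_1^3g-gH_3$ have mean zero, while $y_1^2(\norm y^2-k-2)^2$ has mean $2(k+2)$. Therefore $\E_A\Psi_3\to-1/(64(k+2))$, and \eqref{eq:smalls} gives the lower bound.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:opt}(b): Lower Bound}\label{app:b}

Let $k\ge2$ and $\Omega(x)=\log\E e^{x\Theta_1}$. The derivative $R=\Omega'$ is the modified Bessel ratio $I_{k/2}/I_{k/2-1}$, an increasing bijection from $(0,\infty)$ to $(0,1)$. Amos's bounds \cite{Amos} state that, for $x>0$,
\begin{equation}\label{eq:amos}
\frac k2-1+\sqrt{x^2+(k/2+1)^2}\le\frac x{R(x)}\le\frac k2+\sqrt{x^2+k^2/4}.
\end{equation}
We need two consequences.

First, let $W=x(1-R^2)/R$. Isolating the root in the left inequality and squaring gives $W\ge k-2+2k(1-R^2)/W$. If $W\le k$, this implies $W\ge k-2R^2$, which is trivial otherwise. So $R^{-1}(m)\ge m(k-2m^2)/(1-m^2)$. By \eqref{eq:DV}, a law on the sphere whose first coordinate has mean $m$ has KL divergence from the uniform law at least
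\begin{equation}\label{eq:sphere}
\sup_x\,(xm-\Omega(x))=\int_0^{|m|}R^{-1}\ge\varphi(m^2),\qquad\varphi(w)\doteq w-\frac{k-2}2\log(1-w).
\end{equation}
The function $\varphi$ is convex, and $\varphi'\ge k/2$.

Second, for $0<x=O(k^{3/4})$, \eqref{eq:amos} gives $x/R(x)=k+x^2/k+O(1)$. Hence
\begin{equation}\label{eq:Omega}
R(x)=\frac xk\bigl(1+O(k^{-1/2})\bigr),\qquad\Omega(x)=\frac{x^2}{2k}-\frac{x^4}{4k^3}+O(k^{-1/2}).
\end{equation}
Under the tilt by $e^{x\Theta_1}$, the mean of $\Theta_1$ is $R(x)$. By Bessel's equation its second moment is $1-(k-1)R(x)/x$, which is $O(k^{-1/2})$ in this range.

\emph{Step 1: radius and direction.}
Let $m=\E[X_1/\norm X\mid\norm X]$ and $e=m-\Delta\norm X/(k+s)$. Since $\E[m\norm X]=\Delta$ and $\E\norm X^2=k+s$, we have $\E m^2=s/(k+s)+\E e^2$. Let $D_{\rm rad}$ be the KL divergence of the law of $\norm X$ from that of $\norm Y$. The direction of $Y$ is uniform given its norm. So the chain rule, \eqref{eq:sphere} and Jensen's inequality give
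\begin{equation}\label{eq:chain}
\rho(Y)\ge\varphi(\E m^2)+D_{\rm rad}\ge\frac s{k+s}+\frac{k-2}2\log\left(1+\frac sk\right)+\frac k2\E e^2+D_{\rm rad}.
\end{equation}
This holds for all $s>0$ and $k\ge2$. From now on $s$ is fixed and $k\to\infty$, so the first two terms on the right sum to $s/2-s^2/(4k)+O(k^{-2})$. As $\rho(Y)\le s/2$, the last two are $O(1/k)$. It suffices to show that every sequence of such noises has a subsequence with $\liminf k(\rho(Y)-s/2)\ge-G(s)$.

\emph{Step 2: the directional term.}
Put
\[
Z=\frac{\norm Y^2-k}{\sqrt{2k}},\qquad\tilde Z=\frac{\norm X^2-k-s}{\sqrt{2k}}=Z+\sqrt{2/k}\,\Delta Y_1 .
\]
Let $\chi$ clip its argument to $[-k^{1/4},k^{1/4}]$, and let $w=\E[\tilde Z\chi(\tilde Z)]>0$. Since $\E[Y_1\chi(Z)]=0$ and $\chi$ is $1$-Lipschitz,
\[
\E[e\norm X\chi(\tilde Z)]=\E[Y_1\chi(\tilde Z)]-\frac{\Delta\sqrt{2k}\,w}{k+s}\le\Delta\sqrt{\frac2k}\left(1-\frac{kw}{k+s}\right).
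\]
Also $\E[\norm X^2\chi(\tilde Z)^2]\le(k+s+\sqrt2k^{3/4})w$. By Cauchy--Schwarz,
\begin{equation}\label{eq:dir}
\frac k2\E e^2\ge\frac{s\left(\frac{kw}{k+s}-1\right)_+^2}{(k+s+\sqrt2k^{3/4})\,w}.
\end{equation}
It follows that $w=O(1)$. For $A\le k^{1/4}$ we have $\E[|\tilde Z|;|\tilde Z|>A]\le w/A$ and $\E\min\{\tilde Z^2,A^2\}\le w$. So along a subsequence, $\tilde Z$ converges in law to a variable $Z_\infty$ with mean zero and variance $v\le\liminf w$. As $Z-\tilde Z\to0$ in $L^2$, $Z$ has the same limit.

\emph{Step 3: the radial term.}
Let $d=(2\Delta Y_1+s)/\sqrt{2k}$, so that $Z+d=(\norm X^2-k)/\sqrt{2k}$. We have $\E[d\mid Z]=s/\sqrt{2k}$ and $\E d^2=O(1/k)$. For $g\in C_c^\infty(\R)$, apply \eqref{eq:DV} to $g/\sqrt k$ and the laws of $Z+d$ and $Z$. Taylor's formula gives
\[
\liminf kD_{\rm rad}\ge\frac s{\sqrt2}\E g'(Z_\infty)-\frac12\Var g(Z_\infty).
\]
Fix a smooth, compactly supported cutoff $\beta\ge0$ equal to $1$ near zero. Take $g(z)=\gamma z\beta(z/n)$ and let $n\to\infty$. The right side tends to $\gamma s/\sqrt2-\gamma^2v/2$. Since $kD_{\rm rad}$ is bounded and $\gamma$ is arbitrary, $v>0$ and $\liminf kD_{\rm rad}\ge s^2/(4v)$. The function $(w-1)_+^2/w$ is nondecreasing, so \eqref{eq:chain} and \eqref{eq:dir} yield
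\begin{equation}\label{eq:second}
\liminf k\left(\rho(Y)-\frac s2\right)\ge-\frac{s^2}4+\frac{s(v-1)_+^2}v+\frac{s^2}{4v}.
\end{equation}

\emph{Step 4: high orders force $1\le v\le4$.}
Fix $u>0$ and a nonnegative $\ell\in C_c^\infty(\R)$ with $\E\ell(Z_\infty)=1$. Choose $\al=1+\la$ with $\la^2s=u\sqrt{2k}$. Put
\[
h(z)=e^{-uz}\ell(z),\qquad f(y)=e^{\la\Delta y_1}\,h\left(\frac{\norm y^2-k}{\sqrt{2k}}\right).
\]
H\"older's inequality gives
\begin{equation}\label{eq:holder}
\al\log\E f(X)-\la\log\E f(Y)^{\al/\la}\le\la D_\al(X\|Y)\le\la\al s/2 .
\end{equation}
If $f(X)\ne0$ or $f(Y)\ne0$, then $\norm Y=\sqrt k+O(1)$. So only $Z$ in a fixed bounded interval contributes. Uniformly on that interval, \eqref{eq:Omega} at $x=\la\Delta\norm Y$ gives
\[
\log\E[e^{\la\Delta Y_1}\mid Z]=\frac{\la^2s}2+uZ-\frac{u^2}2+O(\la^{-2}).
\]
Under the corresponding conditional tilt, $d$ has mean $2u/\la+O(\la^{-2})$ and second moment $O(\la^{-2})$. Expanding $h(Z+d)$, we get
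\[
\E f(X)=e^{\la s+\la^2s/2-u^2/2}\left(\E\ell+\frac{2u}\la\E[\ell'-u\ell]+O(\la^{-2})\right),
\]
where $\ell$ and $\ell'$ are evaluated at $Z$. Replacing $\la$ by $\al$ in the tilt replaces $u$ by $u+2u/\la+O(\la^{-2})$. Also $h^{\al/\la}=h+\la^{-1}h\log h+O(\la^{-2})$ uniformly. Hence
\[
\E f(Y)^{\al/\la}=e^{\al^2s/2-u^2/2}\left(\E\ell+\frac1\la\E[(uZ-2u^2+\log\ell)\ell]+O(\la^{-2})\right).
\]
Substitute both expansions into \eqref{eq:holder}. The terms containing $s$ cancel exactly, and $(\al-\la)\log\E\ell(Z)\to0$. In the limit, with $\ell$ now evaluated at $Z_\infty$,
\[
u\,\E[2\ell'-Z_\infty\ell]\le\frac{u^2}2+\E[\ell\log\ell].
\]
Optimizing over $u>0$ gives $(\E[2\ell'-Z_\infty\ell])_+^2\le2\E[\ell\log\ell]$.

This extends to $\ell=1-\epsilon(g-\E g(Z_\infty))$ with $g\in C_c^\infty(\R)$ and $|\epsilon|$ small: multiply $\ell$ by $\beta(z/n)$, renormalize, and let $n\to\infty$. Letting $\epsilon\to0$ from both sides and using $\E Z_\infty=0$, we get
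\[
\bigl(\E[Z_\infty g(Z_\infty)-2g'(Z_\infty)]\bigr)^2\le\Var g(Z_\infty).
\]
Take $g(z)=z\beta(z/n)$ and let $n\to\infty$. We obtain $(v-2)^2\le v$, that is, $1\le v\le4$. By \eqref{eq:G}, the right side of \eqref{eq:second} is therefore at least $-G(s)$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:opt}(c)}\label{app:c}

Write $\Lambda=\frac{k+2}2\log(1+\frac s{k+2})$, and scale so that $\Delta=1$ and $V=1/s$. By passing to subsequences, we may assume that either $k\to\infty$, or $k$ is fixed and $s\to\infty$.

\emph{Lower bound.}
Inequality \eqref{eq:chain} gives $\rho_k^*(s)\ge\frac{k-2}{k+2}\Lambda$, which suffices when $k\to\infty$. For fixed $k$ we use a packing argument in the style of \cite{HT}. Take $Y$ from Lemma~\ref{lem:red} and fix $C>1$. The centered ball $\mathcal B$ of radius $C\sqrt{k/s}$ has $\Prob[Y\in\mathcal B]\ge1-C^{-2}$. The shell $\{1/2\le\norm y\le1\}$ has probability at most $4k/s$. For large $s$ it contains at least $c\,s^{k/2}$ disjoint translates $\mathcal B+t$, where $c=c(k,C)>0$ and $\norm t\le1$. One of them has $\Prob[Y\in\mathcal B+t]=O(s^{-1-k/2})$. Data processing gives
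\[
D_1(Y+t\|Y)\ge(1-C^{-2})\frac{k+2}2\log s-O(1).
\]
Since $C$ is arbitrary, the lower bound follows.

\emph{Upper bound.}
If $s$ is bounded and $k\to\infty$, the Gaussian mechanism suffices. So assume that $s\to\infty$, in which case $\Lambda\ge\frac32\log(1+s/3)\to\infty$. For $\nu>2$ and $p=(k+\nu)/2$, let $Y$ have density proportional to
\[
\max\{r^2,\norm y^2\}^{-p},\qquad r^2=\frac{(k+2)(\nu-2)}{\nu s}.
\]
Integration in polar coordinates gives $\E\norm Y^2=\frac{k\nu r^2}{(k+2)(\nu-2)}=k/s$. Write $\Theta=Y/\norm Y$. For a shift of length at most $1$ in the direction $e_1$, the privacy loss satisfies
\[
L\le p\log\left(1+\frac1{r^2}+\frac{2(\Theta_1)_+}r\right)\le\rho_0+\frac{2pr}{1+r^2}(\Theta_1)_+,\qquad\rho_0\doteq p\log(1+r^{-2}).
\]
Comparison of moments gives $\E e^{x\Theta_1}\le e^{x^2/(2k)}$. Hence, for $x\ge0$,
\[
\E e^{x(\Theta_1)_+}\le\E e^{x\Theta_1}+x\,\E(-\Theta_1)_+\le\exp\left(\frac{x^2}{2k}+\frac x{2\sqrt k}\right).
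\]
It follows that $D_\al\le\rho_0+\sqrt{\rho_1/2}+(\al-1)\rho_1$, where
\[
\rho_1\doteq\frac{2p^2r^2}{k(1+r^2)^2}\le\min\left\{\frac{2p}k\rho_0,\ \frac{p^2}{2k}\right\}.
\]
Here we used $\log(1+r^{-2})\ge1/(1+r^2)$. Thus $\rho(Y)\le\max\{\rho_0+\sqrt{\rho_1/2},\rho_1\}$.

If $k\to\infty$, take $\nu=2+\sqrt k$. Then $2p/k\to1$ and $\rho_0\le\frac{(k+\nu)\nu}{(k+2)(\nu-2)}\Lambda=(1+o(1))\Lambda$, so $\rho(Y)\le(1+o(1))\Lambda$. If $k$ is fixed, fix $\nu>2$. Then $\rho_1$ is bounded and $\rho_0/\Lambda\to(k+\nu)/(k+2)$. Letting $\nu\downarrow2$ completes the proof.\hfill$\blacksquare$

\end{document}
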